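\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}\def\EE{\mathbb E}\def\PP{\mathbb P}\def\KK{\mathbb K}
\def\XX{\mathbb X}\def\YY{\mathbb Y}\def\VV{\mathbb V}
\def\cH{\mathcal H}\def\cR{\mathcal R}\def\cF{\mathcal F}\def\cN{\mathcal N}
\def\cE{\mathcal E}\def\cB{\mathcal B}\def\cC{\mathcal C}
\def\wh{\widehat}\def\T{\top}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\rank}{rank}

\title{Kernel Ridge Regression with Sparse Linear Structure:\\ Exact Rates without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unpenalized linear term can be added to kernel ridge regression (KRR) at the minimax prediction rate, even if the two components are not identifiable. We show that this fails when the linear term is sparse and is fitted by the Lasso. For an orthonormal design, one active variable and a kernel of rank two, the risk can be of order $n^{-1/2}$ under every tuning rule. We then determine, up to constants, the best worst-case risk of all coordinate-separable convex penalties. For sparsity $s$ and kernel eigenvalues $j^{-2\beta}$, it exceeds the minimax rate by $(s/n)^{(2\beta+1)/(2\beta+2)}$. For kernels of rank $k$, the sum $s+k$ is replaced by the product $sk$. These rates are attained by a weighted Lasso whose weights are computed from the design and the kernel alone, and which satisfies a sharp oracle inequality with no identifiability condition. A low-degree bound gives evidence that some polynomial loss is unavoidable for all efficient predictors.
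\end{abstract}

\section{Introduction}

Semiparametric predictors combine a linear term with a flexible nonparametric one. Suppose that we observe
\begin{equation}\label{model}
Y_i=f^*(X_i)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with fixed $X_i\in\RR^d$ and independent $\epsilon_i\sim N(0,\sigma^2)$. Let $K$ be a positive semi-definite kernel with reproducing kernel Hilbert space $(\cH_K,\|\cdot\|_K)$. We measure a predictor $f$ by its in-sample risk $\cR(f-f^*)=n^{-1}\sum_i\EE(f-f^*)(X_i)^2$.

\citet{BW} fit $x^\T\alpha+g(x)$ by least squares with the penalty $\lambda\|g\|_K^2$. Both components use the same input, so they cannot be identified. Their analysis shows that this is harmless: the linear term costs $\sigma^2d/n$, and the predictor is minimax optimal. For sparse $\alpha$, their Section~4 suggests a Lasso-type penalty without analyzing it. This leads to the predictors $\wh f_{t,\lambda}(x)=x^\T\wh\alpha+\wh g(x)$ obtained from
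\begin{equation}\label{sep}
\min_{\alpha\in\RR^d,\,g\in\cH_K}\Big\{\frac1n\sum_{i=1}^n\big(Y_i-X_i^\T\alpha-g(X_i)\big)^2+2t\sum_{j=1}^dp_j(\alpha_j)+\lambda\|g\|_K^2\Big\},
\end{equation}
where each $p_j:\RR\to\RR$ is even and convex. We call these predictors \emph{separable}. The $p_j$ may depend on everything except the responses and $f^*$. The Lasso, weighted Lasso, ridge and elastic net are all included. The natural target class is
\[
\cF_s=\big\{\langle\alpha,\cdot\rangle+g:\ \|\alpha\|_0\le s,\ \|g\|_K\le1\big\},\qquad 1\le s\le d .
\]
Suppose that the design is well conditioned, so that the Lasso alone is optimal for the first summand, as KRR is for the second. \emph{Is identifiability still irrelevant for prediction? If not, what does its absence cost?}

We answer this question with matching upper and lower bounds. To describe them, take $\sigma=1$ and $d\asymp n$, and consider the worst kernel with eigenvalues at most $j^{-2\beta}$, where $\beta>1/2$. The minimax risk over $\cF_s$ is of the order of the sum
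\begin{equation}\label{intro1}
\frac{s\log(ed/s)}n+n^{-\frac{2\beta}{2\beta+1}} .
\end{equation}
The ordinary Lasso penalty gives a risk of order at least $\sqrt{s/n}$, however large $\beta$ is (Theorem~\ref{thm_lower}). The best separable predictor has risk of the exact order
\begin{equation}\label{intro2}
\frac{s\log(ed/s)}n+n^{-\frac{2\beta}{2\beta+1}}+\Big(\frac sn\Big)^{\frac{2\beta+1}{2\beta+2}}
\end{equation}
(Theorem~\ref{thm_exact}). So for $s=o(n)$, some separable predictor is minimax optimal if and only if $s\lesssim n^{1/(2\beta+1)^2}$. We attain \eqref{intro2} by lowering the penalty on the variables that the kernel can imitate. The oracle inequality for this method (Theorem~\ref{thm_upper}) has leading constant one, holds for every kernel, and allows $d\gg n$. Section~\ref{sec_comp} gives conditional evidence that \eqref{intro1} is out of reach in polynomial time.

\medskip
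In high-dimensional partially linear models, rates of the additive form \eqref{intro1} are attained under identifiability conditions \citep{MG,YLC}. The lava estimator of \citet{CHL} is the case of \eqref{sep} with a linear kernel. It does not require an identified decomposition, but its bound involves a conditioning constant of the design after the ridge part has been profiled out. Our weights control the corresponding constant for an arbitrary kernel.

\citet{ZWJ} prove slow-rate lower bounds for separable penalties in linear regression with an ill-conditioned design. We follow their idea of playing large penalties in one block against small penalties in the others. Here the design is any well-conditioned matrix, the degeneracy is limited by the kernel spectrum, and the bounds match without logarithmic factors.

The closest algorithmic results concern sparse regression with $k$ unusually small covariance eigenvalues. \citet{KKMR23} remove the penalty from $s^{O(s)}k$ variables, and \citet{KKMR24} obtain a dependence on $k$ of order $s^2k$ by rescaling. They treat out-of-sample risk for Gaussian designs. In our setting we reduce the analogous count to $O(sk)$ and show that this is optimal. Our reweighting extends the leverage-reducing reweighting of \citet{Cohen} from coordinate vectors to arbitrary columns.

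\medskip
\noindent{\it Notation.} Let $\XX$ be the design matrix and $\YY$ the response vector. Write $Z=\XX/\sqrt n$, with columns $z_1,\dots,z_d$, and $\sigma_n=\sigma/\sqrt n$. The matrix $\KK=(K(X_i,X_j)/n)_{ij}$ has eigenvalues $\wh\mu_1\ge\wh\mu_2\ge\cdots$, with $\wh\mu_j=0$ for $j>n$. Put $\cN(\lambda)=\sum_j\wh\mu_j/(\wh\mu_j+\lambda)$. The Euclidean and operator norms are both $\|\cdot\|$. The positive part of a symmetric matrix $A$ is $A_+$.

\section{Proposed Method}\label{sec_method}

The method needs a restricted eigenvalue condition on the design. The kernel plays no role in this condition.

\begin{assumption}\label{ass_re}
All $\|z_j\|\le1$, and there are $\phi\in(0,1]$ and $M\in(0,\infty]$ such that
\[
\|\Delta\|\le\phi^{-1}\|Z\Delta\|+M^{-1/2}\|\Delta\|_1\qquad\text{for all }\Delta\in\RR^d .
\]
\end{assumption}

We first compute weights for one spectral level $\nu>0$. Put $A=(\KK/\nu-I)_+$ and $\eta=\phi^2/(576s)$. For $u\in\{1,2,4,\dots\}^d$, define
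\[
B=I+\sum_{j=1}^d(u_j-1)z_jz_j^\T,\qquad H=B^{-1}-(B+A)^{-1},\qquad \ell_j=u_j\,z_j^\T Hz_j .
\]
The score $\ell_j$ measures how well the kernel reproduces variable $j$ with the help of the variables that have large $u$. Start from $u=(1,\dots,1)$. Make either of the following moves, one at a time and updating the scores, until none is available:
\begin{itemize}
\item if $\ell_j>\eta$, double $u_j$;
\item if $u_j\ge2$ and $\ell_j<\eta/4$, halve $u_j$.
\end{itemize}
Return the weights $w_j(\nu)=u_j^{-1/2}$. By Lemma~\ref{lem_weights}, there are at most $8\eta^{-1}\log\det(I+A)$ moves, each a rank-one update.

The penalty adds up several levels. Given $\lambda>0$ and an integer $k\ge0$, set
\begin{equation}\label{tau}
L=\big\lceil\sqrt{\log(ed/s)}\,\big\rceil,\qquad \nu_l=\max\{\lambda,\wh\mu_{kl^4+1}\},\qquad \tau_j=4\sigma_n\sum_{l=1}^Lw_j(\nu_l).
\end{equation}
The proposed predictor $\wh f$ solves the convex problem \eqref{sep} with $t=1$ and $p_j(a)=\tau_j|a|$. For $k=0$ all weights equal one, which gives the ordinary Lasso penalty.

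\begin{remark}[Why there are two moves and several levels]
The halving move keeps the number of reweighted variables of order $s\rank(A)$, however large the eigenvalues of $A$ are. The levels let the penalty rise gradually from the noise level to the usual threshold. This keeps the factor $\log d$ out of the last term of \eqref{intro2}.
\end{remark}

\section{Theoretical Analysis}

\subsection{Lower bounds for separable penalties}

The lower bounds hold for every design of the following kind, including orthonormal ones.

\begin{assumption}\label{ass_good}
The points $X_i$ are distinct, $d\le n/2$, all $\|z_j\|=1$, and the eigenvalues of $Z^\T Z$ lie in $[\phi^2,\Lambda]$ with $\phi>0$.
\end{assumption}

This implies Assumption~\ref{ass_re} with $M=\infty$. To cover cross-validation and all other tuning rules, we choose $(t,\lambda)$ in hindsight. Define
\[
\cR_{\rm or}(p,K)=\sup_{f^*\in\cF_s}\EE\inf_{t,\lambda\ge0}\frac1n\sum_{i=1}^n(\wh f_{t,\lambda}-f^*)(X_i)^2 .
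\]

\begin{theorem}\label{thm_lower}
Suppose that Assumption~\ref{ass_good} holds, and let $m\ge\sigma_n^2s$. There is $c>0$, depending only on $\Lambda$, with the following properties.
\begin{enumerate}
\item[(a)] For each integer $5\le k\le d/s$, there is a kernel of rank $k$ with $\wh\mu_1\le m$ such that, for all even convex $p_1,\dots,p_d$,
\[
\cR_{\rm or}(p,K)\ge c\min\big\{\sigma_n^2sk,\ \sigma_n\sqrt{sm}\big\}.
\]
\item[(b)] If $s\le d/2$, there is a kernel of rank two with $\wh\mu_1\le m$ such that, whenever $p_1=\dots=p_d$,
\[
\cR_{\rm or}(p,K)\ge c\min\big\{\sigma_n^2d,\ \sigma_n\sqrt{sm}\big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app_lower}.\end{proof}

For $s=m=\sigma=1$ and $d\ge\sqrt n$, part (b) gives the order $n^{-1/2}$, while the minimax risk is $O(\log(ed)/n)$. The cause is that the penalty pushes linear signal into $\wh g$. The kernel reproduces that signal only approximately, and the discrepancy becomes prediction error. Lowering the penalty prevents this, but part (a) shows that it may have to be lowered on a number of variables of order $sk$.

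\subsection{A sharp oracle inequality}

Define
\[
\bar\mu_k=\Big(\sum_{l=1}^L\sqrt{\wh\mu_{kl^4+1}}\Big)^2 .
\]
This is always at most $L^2\wh\mu_{k+1}$. It is at most $3k^{-2\beta}$ if $k\ge1$ and $\wh\mu_j\le j^{-2\beta}$ with $\beta\ge1/2$.

\begin{theorem}\label{thm_upper}
There is an absolute constant $C$ such that the following holds. Let $K$ and $f^*$ be arbitrary, $\lambda>0$ and $k\ge0$. Suppose that Assumption~\ref{ass_re} holds with $M\ge Cs(1+kL^4)/\phi^2$. Then
\begin{align*}
\cR(\wh f-f^*)\le{}&\inf_{\|\alpha\|_0\le s,\ g\in\cH_K}\Big\{\cR\big(\langle\alpha,\cdot\rangle+g-f^*\big)+\lambda\|g\|_K^2\Big\}\\
&+\frac{C\sigma^2}{n}\Big\{\cN(\lambda)+\frac{s}{\phi^2}\Big(\log\frac{ed}s+k+\frac{\bar\mu_k}\lambda\Big)\Big\}.
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app_upper}.\end{proof}

In the bound of \citet[Theorem~2]{BW}, the linear term costs $d$ degrees of freedom. Here it costs the usual $s\log(ed/s)$ and two further terms. The term $sk$ pays for reweighting against the leading $k$ eigenvectors of $\KK$. The term $s\bar\mu_k/\lambda$ pays for the signal that moves into the remaining ones.

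\begin{remark}[Random design]
For independent Gaussian rows with a well-conditioned, suitably scaled covariance, Assumption~\ref{ass_re} holds with high probability with $M\asymp n/\log d$ \citep{RWY10}. Theorem~\ref{thm_upper} applies conditionally on any such design. Suppose that $K$ has a Mercer expansion with eigenvalues $\mu_j\le j^{-2\beta}$, where $\beta>1/2$. Truncating the expansion gives $\EE\sum_{j>i}\wh\mu_j\le\sum_{j>i}\mu_j$, and hence $\EE\wh\mu_j\lesssim j^{-2\beta}$. The inequalities of Jensen and Minkowski then give $\EE\cN(\lambda)\lesssim\lambda^{-1/(2\beta)}$ and $\EE\bar\mu_k\lesssim k^{-2\beta}$.
\end{remark}

\subsection{Exact worst-case rates}

Let $m_1\ge m_2\ge\dots\ge0$ satisfy $m_{lj}\le C_0l^{-2\beta}m_j$ for all integers $l,j\ge1$, for some $\beta>1/2$. Taking suprema over kernels with $\wh\mu_j\le m_j$ for all $j$, define
\[
\cR_{\rm all}=\sup_K\inf_{f}\sup_{f^*\in\cF_s}\cR(f-f^*),\qquad
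\cR_{\rm sep}=\sup_K\inf_{p,t,\lambda}\sup_{f^*\in\cF_s}\cR(\wh f_{t,\lambda}-f^*).
\]
The first infimum is over all predictors. Put
\[
\delta_n=\max_{1\le k\le n}\min\{\sigma_n^2k,\ m_k\},\qquad
\omega_n=\max_{k\ge1}\min\{\sigma_n^2sk,\ \sigma_n\sqrt{sm_k}\}.
\]

\begin{theorem}\label{thm_exact}
Under Assumption~\ref{ass_good}, with constants depending only on $(\phi,\Lambda,C_0,\beta)$,
\[
\cR_{\rm all}\asymp\sigma_n^2s\log\frac{ed}s+\delta_n,\qquad
\cR_{\rm sep}\asymp\sigma_n^2s\log\frac{ed}s+\delta_n+\min\{\omega_n,\sigma_n^2d\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app_exact}.\end{proof}

The first rate follows from standard arguments and serves as the benchmark. The second is attained by $\wh f$ when $\omega_n\le\sigma_n^2d$, and by the predictor of Bing and Wang otherwise.

\begin{remark}[Explicit rates]
Take $\sigma=1$. If $m_j=j^{-2\beta}$, then $\omega_n\asymp(s/n)^{(2\beta+1)/(2\beta+2)}$, which gives \eqref{intro2}. Next consider kernels of rank $k$ with $\wh\mu_1\le1$, where $5\le k\le d/s$ and $sk^2\le n$. Theorems~\ref{thm_lower} and~\ref{thm_upper}, with $\lambda=1/n$, and the benchmark argument of Appendix~\ref{app_exact} give
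\[
\cR_{\rm all}\asymp\frac{s\log(ed/s)+k}{n},\qquad \cR_{\rm sep}\asymp\frac{s\log(ed/s)+sk}{n},
\]
uniformly in $k$. These are worst cases over kernels. A particular kernel may allow a smaller risk.
\end{remark}

\section{Beyond Separable Penalties}\label{sec_comp}

Theorem~\ref{thm_lower} does not cover nonconvex penalties or weights learned from the responses. For such methods we give conditional evidence of a gap, by a reduction from robust regression. The moment-matching construction follows \citet{DKS}, and \citet{Adil} prove a closely related low-degree bound. We include a short proof of the version we need.

Let $k\le N$, $s\le N$ and $\rho=s/(2N)$. We observe $N$ pairs $(\vartheta_j,G_j)\in\RR\times\RR^k$, where the $\vartheta_j$ are independent and uniform on $[-1,1]$. Under $\PP_0$, the $G_j$ are standard Gaussian and independent of everything else. Under $\PP_1$, a unit vector $b$ is drawn uniformly, and the component of $G_j$ along $b$ is replaced, independently over $j$, by
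\[
U_j=\begin{cases}\sqrt\rho\,\vartheta_j/10&\text{with probability }1-\rho,\\ V_j/\sqrt\rho&\text{with probability }\rho.\end{cases}
\]
Here $|V_j|\le\sqrt3$. Its law, given in Appendix~\ref{app_comp}, makes the first three moments of $U_j$ given $\vartheta_j$ equal to $0,1,0$.

\begin{theorem}\label{thm_comp}
Let $s\to\infty$.
\begin{enumerate}
\item[(a)] If $D^2N^3=o(s^2k^2)$, then $|\EE_1P|=o(1)$ uniformly over polynomials $P$ in the observations with degree at most $D$, $\EE_0P=0$ and $\EE_0P^2=1$.
\item[(b)] Let $Z$ have distinct rows and $d\ge N$ orthonormal columns. Suppose that a predictor with input $(\XX,\KK,\YY)$ has risk at most $\sigma_n^2N/1000$ on $\cF_s$ whenever $\rank\KK\le k$ and $\wh\mu_1\le1800\sigma_n^2N^2/s$. Then one call to it, with polynomial additional work, tests $\PP_0$ against $\PP_1$ with size $o(1)$ and power at least $0.9-o(1)$.
\end{enumerate}
\end{theorem}
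\begin{proof}See Appendix~\ref{app_comp}.\end{proof}

\begin{remark}[What is conditional and what is open]
Part (a) with $D=N^{\Omega(1)}$ is a standard form of evidence that no polynomial-time test exists \citep{KWB}. It is not a proof. Assume that there is no such test, and let $n$ be polynomial in $N$. Then Theorem~\ref{thm_upper}, with its tuning parameter $k$ set to zero and $\lambda=\sigma_n^2N$, is optimal among efficient predictors on the class in (b), up to a factor $\log d$.

For an example with polynomial decay, take $\sigma=1$, $m_j=j^{-2}$, $d\asymp n$ and $s\asymp n^{1/3}$. Apply Theorem~\ref{thm_comp} with $k\asymp n^{4/15}$ and $N\asymp n^{2/5-\gamma}$, for small $\gamma>0$. The minimax rate is $n^{-2/3}\log n$, and the exact separable rate is $n^{-1/2}$. Under the assumption, efficient predictors cannot beat $n^{-3/5-\gamma}$. We do not know the best exponent attainable in polynomial time.
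\end{remark}

\appendix
\section*{Appendix}

\noindent{\it Notation.} Write $y=\YY/\sqrt n=\theta+\xi$, where $\theta=(f^*(X_i))_i/\sqrt n$ and $\xi\sim N(0,\sigma_n^2I)$. For any factorization $\KK=\Psi\Psi^\T$, the representer theorem lets us replace $(g(X_i))_i/\sqrt n$ by $\Psi b$ and $\|g\|_K$ by $\|b\|$. The fit is $\wh\theta=Z\wh\alpha+\Psi\wh b$ and the loss is $\|\wh\theta-\theta\|^2$. If the $X_i$ are distinct, every matrix $\Psi\Psi^\T$ comes from a continuous kernel, obtained by interpolating the columns of $\sqrt n\,\Psi$.

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

\emph{The kernel.} Put $q=k-1$ in (a) and $q=1$ in (b). Let $\mu=m/(4\Lambda)$ and $r=\sigma_n\sqrt{s\mu}$, so that $r\le m/2$. Split $\{1,\dots,sq\}$ into blocks $\cB_1,\dots,\cB_q$ of size $s$. Since $q+1\le d\le n-d$, there are orthonormal vectors $v_0,\dots,v_q$ orthogonal to all $z_j$. Let $\Psi$ have the columns
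\[
\psi_0=\sqrt r\,v_0,\qquad \psi_i=\sqrt{\mu/s}\sum_{j\in\cB_i}z_j+\sqrt r\,v_i\quad(1\le i\le q).
\]
Then $\KK=\Psi\Psi^\T$ has rank $q+1$, and $\wh\mu_1\le\Lambda\mu+r\le m$. The matrix $[Z,\Psi]$ is injective. Hence there is a finite $R>0$, depending only on $(Z,\Psi,r)$, such that for every $\theta=Z\alpha^*+\Psi b^*$,
\begin{equation}\label{loc}
\|\wh\theta-\theta\|^2\le r\quad\Longrightarrow\quad\|\wh\alpha-\alpha^*\|_\infty<R .
\end{equation}

\emph{The signal.} Let $a_j\ge0$ be the right derivative of $p_j$ at $R$, and let $\bar a$ be a median of $a_1,\dots,a_{sq}$. Some block $\cB_i$ contains at least $s/2$ indices with $a_j\ge\bar a$. Fix this $i$, and put $J=\{j\notin\cB_i:a_j\le\bar a\}$. In (a), $|J|\ge sq/2-s\ge sk/5$. In (b), $|J|=d-s\ge d/2$. Take
\[
\theta=2R\sum_{j\in\cB_i}z_j+\psi_0,
\]
which comes from a member of $\cF_s$.

\emph{The loss.} Work on the event $\Omega=\{v_0^\T\xi\le0\le v_i^\T\xi\}$. Consider any $(t,\lambda)$ whose loss is at most $r$. The residual $e=y-\wh\theta$ satisfies the optimality conditions $z_j^\T e\in t\,\partial p_j(\wh\alpha_j)$ and $\Psi^\T e=\lambda\wh b$. By \eqref{loc}, $\wh\alpha_j>R$ on $\cB_i$ and $|\wh\alpha_j|<R$ elsewhere. Convexity and symmetry therefore give
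\begin{equation}\label{kkt}
z_j^\T e\ge ta_j\quad(j\in\cB_i),\qquad |z_j^\T e|\le t\bar a\quad(j\in J).
\end{equation}
At least one of three cases occurs.

(i) If $\lambda\ge r$, then $v_0^\T\wh\theta=\frac r{r+\lambda}(\sqrt r+v_0^\T\xi)\le\sqrt r/2$. As $v_0^\T\theta=\sqrt r$, the loss is at least $r/4$.

(ii) If $\lambda<r$ and $t\bar a\ge\sigma_n/2$, then $\psi_i^\T e=\lambda\wh b_i$ and \eqref{kkt} give
\[
(\lambda+r)\wh b_i=\sqrt{\mu/s}\sum_{j\in\cB_i}z_j^\T e+\sqrt r\,v_i^\T\xi\ge\sqrt{\mu/s}\,\frac{s\sigma_n}4=\frac r4 .
\]
So $\wh b_i\ge1/8$. As $v_i^\T(\wh\theta-\theta)=\sqrt r\,\wh b_i$, the loss is at least $r/64$.

(iii) If $t\bar a<\sigma_n/2$, let $\pi$ be the fraction of $j\in J$ with $|z_j^\T\xi|\ge\sigma_n$. Since $\wh\theta-\theta=\xi-e$, the loss is at least
\[
\Lambda^{-1}\sum_{j\in J}(z_j^\T\xi-z_j^\T e)^2\ge\frac{\pi|J|\sigma_n^2}{4\Lambda}.
\]

Thus on $\Omega$ the loss is at least $\pi\min\{r/64,\ |J|\sigma_n^2/(4\Lambda)\}$, simultaneously for all $(t,\lambda)$. The event $\Omega$ has probability $1/4$ and is independent of $\pi$, and $\EE\pi>0.3$. Both claims follow. \qed

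\section{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

\begin{lemma}\label{lem_weights}
Let all $\|z_j\|\le1$ and fix $\nu>0$.
\begin{enumerate}
\item[(a)] The reweighting stops after at most $8\eta^{-1}\log\det(I+A)$ moves.
\item[(b)] The set $T=\{j:w_j(\nu)<1\}$ has $|T|\le8\rank(A)/\eta$.
\item[(c)] Let $W=\mathrm{diag}(w_j(\nu))$, and let Assumption~\ref{ass_re} hold with $M\ge\max\{4|T|,256s\}$. Then for all $\Delta\in\RR^d$, $h\in\RR^n$ and $|J|\le s$,
\[
2\|(W\Delta)_J\|_1-\tfrac12\|W\Delta\|_1\le\frac{6\sqrt s}\phi\Big(\|Z\Delta+\KK^{1/2}h\|+\sqrt\nu\,\|h\|\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F(u)=\log\det(B+A)-\log\det B\ge0$ and $a=z_j^\T B^{-1}z_j$. Since $B\succeq I+(u_j-1)z_jz_j^\T$ and $\|z_j\|\le1$, we have $a\le1/u_j$. By the matrix determinant lemma, adding $x$ to $u_j$ changes $F$ by
\[
\log\frac{1+x(a-\ell_j/u_j)}{1+xa}\le-\frac{x\ell_j/u_j}{1+xa}.
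\]
For a doubling, $x=u_j$, and this is at most $-\ell_j/2<-\eta/2$. For a halving, $x=-u_j/2$, and it is at most $\ell_j<\eta/4$. So each move lowers the potential $F(u)+\frac{3\eta}8\sum_j\log_2u_j$ by at least $\eta/8$. The potential is nonnegative and starts at $\log\det(I+A)$.

(b) At termination, each $j\in T$ has $u_j\ge2$ and $\ell_j\ge\eta/4$. Since $H\succeq0$,
\[
\frac{\eta|T|}8\le\sum_j(u_j-1)z_j^\T Hz_j=\tr\big(H(B-I)\big)\le\tr(HB)=\tr\big((B+A)^{-1}A\big)\le\rank(A).
\]

(c) Put $x=\|B^{-1/2}Z\Delta\|$ and $E=\|Z\Delta+\KK^{1/2}h\|+\sqrt\nu\|h\|$. At termination, $\|H^{1/2}z_j\|\le\sqrt\eta\,w_j(\nu)$ for every $j$. Also $B+A\succeq I$ and $B+A\succeq\KK/\nu$. From $B^{-1}=H+(B+A)^{-1}$ we obtain
\begin{equation}\label{xbd}
x\le\|H^{1/2}Z\Delta\|+\|(B+A)^{-1/2}Z\Delta\|\le\sqrt\eta\,\|W\Delta\|_1+E .
\end{equation}

Next let $q=B^{-1}Z\Delta$, $\gamma_j=(u_j-1)z_j^\T q$ and $\delta=\Delta-\gamma$. Then $Z\Delta=Bq=q+Z\gamma$, so $Z\delta=q$. The identity
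\[
x^2=q^\T Bq=\|q\|^2+\sum_j(u_j-1)(z_j^\T q)^2
\]
shows that $\|q\|\le x$ and $\|W\gamma\|\le x$. Outside $T$ we have $\delta_j=(W\Delta)_j$. Hence $\|\delta\|_1\le\sqrt{|T|}\,\|\delta\|+\|W\Delta\|_1$. Assumption~\ref{ass_re} and $M\ge4|T|$ now give
\[
\|\delta\|\le2x/\phi+2M^{-1/2}\|W\Delta\|_1 .
\]
Combining this with $\|W\Delta\|\le\|\delta\|+x$ and \eqref{xbd} yields
\[
\|W\Delta\|\le\frac{3E}\phi+\Big(\frac{3\sqrt\eta}\phi+\frac2{\sqrt M}\Big)\|W\Delta\|_1\le\frac{3E}\phi+\frac{\|W\Delta\|_1}{4\sqrt s}.
\]
Multiply by $2\sqrt s$ and use $\|(W\Delta)_J\|_1\le\sqrt s\,\|W\Delta\|$.
\end{proof}

The next lemma uses the smoother of \citet{BW}, with only the variables in a set $T$ in its linear part. Let $Q$ project onto the orthogonal complement of $\{z_j:j\in T\}$. Put
\[
\VV=Q\KK Q,\qquad R_T=\lambda Q(\VV+\lambda I)^{-1}Q,\qquad S_T=I-R_T .
\]

\begin{lemma}\label{lem_noise}
We have $0\preceq S_T\preceq I$, $\tr S_T\le|T|+\cN(\lambda)$, and $R_Tz_j=0$ for $j\in T$. If $v=Z\Delta+\KK^{1/2}h$ and $\cE^2=\|v\|^2+\lambda\|h\|^2$, then for every $\zeta\in\RR^n$,
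\[
\zeta^\T v\le\|S_T^{1/2}\zeta\|\,\cE+\zeta^\T R_TZ\Delta .
\]
\end{lemma}
\begin{proof}
We have $S_T=(I-Q)+\VV(\VV+\lambda I)^{-1}$, and the ordered eigenvalues of $\VV$ are at most those of $\KK$. This gives the first claims. Diagonalizing $Q$ and $\VV$ together shows that $S_T^2+R_T\KK R_T/\lambda=S_T$. Now apply the Cauchy--Schwarz inequality to the first two terms of
\[
\zeta^\T v=(S_T\zeta)^\T v+(\KK^{1/2}R_T\zeta)^\T h+\zeta^\T R_TZ\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Take $\Psi=\KK^{1/2}$. Fix $(\alpha,b)$, where $\alpha$ has support $J$ with $|J|\le s$. Let $\Delta=\wh\alpha-\alpha$ and $h=\wh b-b$, and define $v$ and $\cE$ as in Lemma~\ref{lem_noise}. By first-order optimality, the objective at $(\alpha,b)$ exceeds its minimum by at least $\cE^2$. This is the usual route to leading constant one \citep{KLT}, and it gives
\begin{equation}\label{basic}
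\|\wh\theta-\theta\|^2\le\|Z\alpha+\Psi b-\theta\|^2+\lambda\|b\|^2+2\Big\{\xi^\T v+2\sum_{j\in J}\tau_j|\Delta_j|-\sum_j\tau_j|\Delta_j|\Big\}-\cE^2 .
\end{equation}
Let $T_l$ be the set in Lemma~\ref{lem_weights} at level $\nu_l$. There $\rank(A)\le kl^4$, so $|T_l|\le4608\,skl^4/\phi^2$. In particular, Lemma~\ref{lem_weights}(c) applies at every level.

\emph{The noise.} The penalties $\tau_j$ need not dominate the noise with high probability. We therefore compare $\xi$ with its projection $\xi_1$ onto the convex set
\[
\cC=\{\zeta:\ |z_j^\T R_{T_1}\zeta|\le\tau_j/2\text{ for all }j\}.
\]
Let $\pi_j$ be the probability that $\xi$ violates the $j$th constraint. It is zero for $j\in T_1$. For other $j$, let $l$ be the largest index in $\{1,\dots,L\}$ with $j\notin T_1\cup\dots\cup T_l$. Then $\tau_j\ge4\sigma_nl$, while $z_j^\T R_{T_1}\xi$ has variance at most $\sigma_n^2$. So $\pi_j\le e^{-2l^2}$. If $l<L$, then $j\in T_{l+1}$. Therefore
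\[
\sum_j\pi_j\le\sum_{l<L}|T_{l+1}|e^{-2l^2}+de^{-2L^2}\lesssim sk/\phi^2+s .
\]
The inequality of \citet{Sidak} for symmetric Gaussian slabs gives $\PP(\xi\in\cC)\ge\prod_j(1-\pi_j)\ge\exp(-2\sum_j\pi_j)$. The inequality of \citet{Tal} bounds the squared Wasserstein-2 distance from $N(0,\sigma_n^2I)$ by $2\sigma_n^2$ times the relative entropy. Applied to the law of $\xi$ conditioned on $\cC$, it gives
\begin{equation}\label{dist}
\EE\|\xi-\xi_1\|^2\le2\sigma_n^2\log\frac1{\PP(\xi\in\cC)}\lesssim\sigma_n^2(sk/\phi^2+s).
\end{equation}
By Lemma~\ref{lem_noise} with $\zeta=\xi_1$,
\[
\xi^\T v\le\chi\,\cE+\frac12\sum_j\tau_j|\Delta_j|,\qquad\text{where }\chi=\|S_{T_1}^{1/2}\xi\|+2\|\xi-\xi_1\| .
\]
The trace bound and \eqref{dist} give $\EE\chi^2\lesssim\sigma_n^2\{\cN(\lambda)+sk/\phi^2+s\}$.

\emph{The penalty.} Summing Lemma~\ref{lem_weights}(c) over the levels in \eqref{tau} gives
\[
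2\sum_{j\in J}\tau_j|\Delta_j|-\frac12\sum_j\tau_j|\Delta_j|\le\frac{24\sigma_n\sqrt s}\phi\sum_{l=1}^L\Big(1+\sqrt{\nu_l/\lambda}\Big)\cE\le\Gamma\cE,
\]
where $\Gamma=24\sigma_n\sqrt s\,(2L+\sqrt{\bar\mu_k/\lambda})/\phi$. The last two terms of \eqref{basic} are thus at most $2(\chi+\Gamma)\cE-\cE^2\le(\chi+\Gamma)^2$. Take expectations, and then the infimum over $(\alpha,b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm_exact}}\label{app_exact}

We first show that
\begin{equation}\label{effdim}
\sigma_n^2\cN(\lambda)\lesssim\lambda\qquad\text{whenever }\lambda\ge\max\{\delta_n,\sigma_n^2\}.
\end{equation}
Let $i=\lfloor\lambda/\sigma_n^2\rfloor+1$. If $i>n$, then $\cN(\lambda)\le i$. Otherwise $\sigma_n^2i>\delta_n$ forces $m_i\le\delta_n\le\lambda$. Then $\cN(\lambda)\le i+i\sum_{l\ge1}m_{li}/\lambda\lesssim i$, which proves \eqref{effdim}.

\emph{The benchmark.} Sparse linear functions alone give the lower bound $\sigma_n^2s\log(ed/s)$ \citep{RWY11}. If $\KK$ is $m_k$ times a projection of rank $k$, the class contains a $k$-dimensional ball of radius $\sqrt{m_k}$. Its minimax risk is of order $\min\{\sigma_n^2k,m_k\}$, which gives the lower bound $\delta_n$.

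For the upper bound, minimize $\|y-Z\alpha-\KK^{1/2}b\|^2+\lambda\|b\|^2$ subject to $\|\alpha\|_0\le s$. Define $v$ and $\cE$ relative to the true pair, whose linear part has support $J^*$. Put $\chi^2=\max_{|J|=s}\xi^\T S_{J\cup J^*}\xi$. Comparing objectives and using Lemma~\ref{lem_noise} gives $\|v\|^2+\lambda\|\wh b\|^2\le\lambda+2\chi\cE$. Hence $\cE^2\le4\lambda+4\chi\cE$, and so $\cE^2\le8\lambda+16\chi^2$. For $0\preceq S\preceq I$ we have $\EE\exp\{\xi^\T S\xi/(4\sigma_n^2)\}\le e^{\tr S/2}$. Thus
\[
\EE\chi^2\le\sigma_n^2\Big\{4s+2\cN(\lambda)+4\log\binom ds\Big\}.
\]
Take $\lambda=\delta_n+\sigma_n^2$ and apply \eqref{effdim}.

\emph{Upper bound on $\cR_{\rm sep}$.} Take $\lambda=\sigma_n^2s+\delta_n+\omega_n$ and $k=\lfloor\lambda/(\sigma_n^2s)\rfloor+1$. Then $\omega_n<\sigma_n^2sk\le2\lambda$, which forces $\sigma_n\sqrt{sm_k}\le\omega_n\le\lambda$. The decay condition gives $\bar\mu_k\lesssim m_k$, so $\sigma_n^2s\bar\mu_k/\lambda\lesssim\lambda$. Theorem~\ref{thm_upper} and \eqref{effdim} bound the risk by a multiple of $\lambda+\sigma_n^2s\log(ed/s)$. Alternatively, with $t=0$, Theorem~2 of \citet{BW} bounds the risk by $\lambda+\sigma_n^2\{d+\cN(\lambda)\}$. This is of order $\delta_n+\sigma_n^2d$ at $\lambda=\delta_n+\sigma_n^2$.

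\emph{Lower bound on $\cR_{\rm sep}$.} Clearly $\cR_{\rm sep}\ge\cR_{\rm all}$. Let $k$ attain $\omega_n$ and put $k'=\min\{k,\lfloor d/s\rfloor\}$. Then
\[
\min\{\omega_n,\sigma_n^2d\}\le2\min\{\sigma_n^2sk',\ \sigma_n\sqrt{sm_k}\}.
\]
If $k'<5$ or $m_k<\sigma_n^2s$, the right side is at most $8\sigma_n^2s\lesssim\cR_{\rm all}$. Otherwise apply Theorem~\ref{thm_lower}(a) with rank $k'$ and $m=m_k$. Its kernel satisfies $\wh\mu_j\le m_j$ for every $j$. \qed

\section{Proof of Theorem~\ref{thm_comp}}\label{app_comp}

\emph{The law of $V_j$.} With $a=\vartheta_j/10$, the required first three conditional moments of $V_j$ are
\[
-(1-\rho)a,\qquad 1-(1-\rho)\rho a^2,\qquad -(1-\rho)\rho^2a^3 .
\]
Let $P_1,P_2,P_3$ be the orthonormal Legendre polynomials for the uniform law on $[-\sqrt3,\sqrt3]$. Their supremum norms are $\sqrt3,\sqrt5,\sqrt7$. The moments prescribe the means $c_i$ of $P_i(V_j)$, with $|c_1|\le0.1$, $|c_2|\le0.012$ and $|c_3|\le0.231$. Hence $1+\sum_ic_iP_i$ is positive. We take it as the density of $V_j$ relative to the uniform law.

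\emph{Part (a).} Let $h_q$ be the normalized Hermite polynomials. Put $a_q(\vartheta_j)=\EE[h_q(U_j)\mid\vartheta_j]$ and $\kappa_q=\EE a_q(\vartheta_j)^2$. Then $\kappa_0=1$ and $\kappa_1=\kappa_2=\kappa_3=0$. The bound $|h_q(x)|\le(1+|x|)^q$ gives $|a_q|\le2^q+\rho(3/\sqrt\rho)^q$. So $\kappa_q\le16^q\rho^{2-q}$ for $q\ge4$.

For a multi-index $I$ of size $q$, the Hermite generating function gives
\[
\EE_1[h_I(G_j)\mid\vartheta_j,b]=a_q(\vartheta_j)\sqrt{q!/I!}\;b^I .
\]
Expand $P$ in Hermite polynomials of $(G_j)_j$, with coefficients depending on $\vartheta$. The constant term has mean zero under both laws. Let $b'$ be an independent copy of $b$. The Cauchy--Schwarz inequality and the multinomial theorem yield
\[
(\EE_1P)^2\le\sum_{0<q_1+\dots+q_N\le D}\EE\langle b,b'\rangle^{q_1+\dots+q_N}\prod_{j=1}^N\kappa_{q_j}.
\]
For $q\le D$ we have $|\EE\langle b,b'\rangle^q|\le(D/k)^{q/2}$. Put $x=16\sqrt{D/k}/\rho$, which tends to zero by the hypothesis and $k\le N$. The sum is eventually at most
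\[
\Big(1+\rho^2\sum_{q\ge4}x^q\Big)^N-1\le\exp(2N\rho^2x^4)-1=\exp\Big\{O\Big(\frac{D^2N^3}{s^2k^2}\Big)\Big\}-1=o(1).
\]

\emph{Part (b).} Let $Z_N$ consist of the first $N$ columns of $Z$, and let $G$ have rows $G_j^\T$. Form
\[
\Psi=10\sigma_n\rho^{-1/2}Z_NG,\qquad \KK=\Psi\Psi^\T,\qquad \theta=\sigma_nZ_N\vartheta .
\]
Run the predictor on $y=\theta+\xi$ with fresh noise. Reject $\PP_0$ if $\|\wh\theta-\theta\|^2\le\sigma_n^2N/100$.

Under $\PP_1$, we have $\theta=\Psi b+Z_N\alpha$ with $\alpha_j=\sigma_n(\vartheta_j-10U_j/\sqrt\rho)$. With probability $1-o(1)$, both $\|\alpha\|_0\le2\rho N=s$ and $\|G\|^2\le9N$. The latter gives $\wh\mu_1\le1800\sigma_n^2N^2/s$. Markov's inequality then gives power at least $0.9-o(1)$.

Under $\PP_0$, the vector $\wh\vartheta=Z_N^\T\wh\theta/\sigma_n$ depends on $\vartheta$ only through an observation with law $N(\vartheta,I_N)$. Rejection implies $\|\wh\vartheta-\vartheta\|^2\le N/100$. If that observation were replaced by an independent $N(0,I_N)$ vector, comparing volumes would bound the probability of this event by $2^{-N}(2\pi e/100)^{N/2}$. The likelihood ratio between the two experiments has second moment $\EE e^{\|\vartheta\|^2}\le e^N$. By the Cauchy--Schwarz inequality, the size is at most $0.6^{N/2}$. \qed

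\end{document}
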